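\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Fixed log-concave marginals: constant linear combinations,\\ and correlations in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random vector $(X_1,\ldots,X_n)$ whose components must all have a given log-concave distribution $F$, not assumed to be symmetric. We show that for $n=3$ every correlation matrix with nonnegative entries can be attained. More generally, it is enough that any two of the three correlations have a nonnegative sum. For exponential marginals this condition is also necessary among singular matrices with no correlation equal to $1$. These results follow from an exact criterion that holds in every dimension. A combination $\sum_i c_iX_i$ can be made constant for every log-concave $F$ if and only if it can be made constant for the exponential distribution, and this happens if and only if each $|c_i|$ is at most the total size of the coefficients of the opposite sign. For $n\ge5$, nonnegative entries no longer guarantee attainability for any $F$ with nonzero skewness.
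\end{abstract}

\section{Introduction}

Consider the task of building a random vector $(X_1,\ldots,X_n)$ with a prescribed marginal distribution $F$ and prescribed Pearson correlations $\rho_{ij}$. Call $R=(\rho_{ij})$ a \emph{correlation matrix} if it is symmetric and nonnegative definite with unit diagonal. This much is required of $R$ whatever $F$ is, and the question is what more is required.

\begin{definition}
Let $F$ have finite positive variance. A correlation matrix $R$ is \emph{attainable} for $F$ if it is the correlation matrix of a random vector all of whose components have distribution $F$.
\end{definition}

Each component may afterwards be given its own location and positive scale without changing $R$. Mixing two such vectors shows that the attainable matrices form a convex set.

For symmetric marginals there are strong positive results. Devroye and Letac~\cite{dl2010} proved that every $3\times3$ correlation matrix is attainable for the beta distributions with equal parameters at least $1/2$. For uniform marginals they later reached dimension nine~\cite{dl2015}. That dimension is now known to be the last one~\cite{www2019,wz2026}; see also~\cite{phillips2026}. These results come from projecting rotation invariant distributions, so they say nothing about a skewed $F$.

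For skewed marginals, two dimensions are understood through the Fr\'echet--Hoeffding bounds; see~\cite{bn2010,dm2013} for constructions. In higher dimensions it is customary to transform a normal vector~\cite{lh1975}, but that method can miss attainable matrices already when $n=3$~\cite{gh2002}.

Huber and Mari\'c~\cite{hm2015} gave a construction that works for all marginals. It uses a symmetric Bernoulli vector to decide which components are driven by a uniform variable $U$ and which by $1-U$. The matrices it reaches form a copy of the cut polytope~\cite{hm2017}. With three equal marginals, they all satisfy
\begin{equation}\label{eq:triangle}
\rho_{13}+\rho_{23}-\rho_{12}\le1 .
\end{equation}
This excludes even the simple matrix with $\rho_{12}=0$ and $\rho_{13}=\rho_{23}=1/\sqrt2$. To our knowledge it was not known whether all nonnegative $3\times3$ correlation matrices are attainable with exponential marginals.

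We show that they are, and that the same is true for every log-concave marginal. Here $F$ is \emph{log-concave} if it has a density $f$ with $\log f$ concave. Examples are the exponential, Gumbel and half-normal distributions, the gamma and Weibull distributions with shape at least $1$, and the beta distributions with both parameters at least $1$. In particular, the Bernoulli condition of~\cite{hm2015} is sufficient but not necessary for each of these marginals.

\paragraph{Constant combinations.}
The hard matrices are the singular ones. If $Rc=0$, then a vector that attains $R$ must have $\sum_ic_iX_i$ almost surely constant. Deciding whether given distributions can be coupled to have a constant sum is the problem of \emph{joint mixability}. The main known result for asymmetric distributions is due to Wang and Wang~\cite[Theorem~3.2]{ww2016}, extending their earlier work~\cite{ww2011}.

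\begin{theorem}[Wang and Wang]\label{thm:ww}
For $1\le i\le n$, let $F_i$ have mean $m_i$ and a nonincreasing density on its support $[l_i,r_i]$, a bounded interval. There are $Y_i\sim F_i$ with $Y_1+\cdots+Y_n$ constant if and only if
\[
\sum_i l_i+\max_i(r_i-l_i)\ \le\ \sum_i m_i\ \le\ \sum_i r_i-\max_i(r_i-l_i).
\]
\end{theorem}

This theorem needs all the densities to slope the same way. The null vectors of nonnegative matrices have coefficients of both signs, so even for exponential marginals the summands $c_iX_i$ slope in opposite directions. A general log-concave density is not monotone at all. Our main theorem covers both situations.

\begin{definition}
A vector $c\in\R^n$ is \emph{balanced} if
\[
|c_i|\le\sum_{j:\ c_ic_j<0}|c_j|\qquad\text{for every } i .
\]
\end{definition}

\begin{theorem}\label{thm:main}
For any $n$ and any $c\in\R^n$, the following are equivalent.
\begin{enumerate}
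\item[(i)] For every log-concave $F$ there are $X_1,\ldots,X_n$, each with distribution $F$, such that $\sum_ic_iX_i$ is almost surely constant.
\item[(ii)] Such variables exist when $F$ is the standard exponential distribution.
\item[(iii)] The vector $c$ is balanced.
\end{enumerate}
\end{theorem}

For instance, there are standard exponential variables with $X_1+X_2=X_3+1$. For this question the exponential is the hardest log-concave marginal, much as the symmetric Bernoulli is the hardest marginal in~\cite{hm2015}. In three dimensions a null vector usually determines the whole matrix, and this gives the result on correlations.

\begin{theorem}\label{thm:three}
Let $R$ be a $3\times3$ correlation matrix, and consider the condition
\begin{equation}\label{eq:sums}
\rho_{12}+\rho_{13}\ge0,\qquad \rho_{12}+\rho_{23}\ge0,\qquad \rho_{13}+\rho_{23}\ge0 .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:sums} holds, then $R$ is attainable for every log-concave $F$. In particular this is so when all entries of $R$ are nonnegative.
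\item[(b)] If $R$ is singular, has no off-diagonal entry equal to $1$, and is attainable for the exponential distribution, then \eqref{eq:sums} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
First let $R$ be singular with all off-diagonal entries in $(-1,1)$, and take $c\neq0$ with $Rc=0$. No $c_i$ is zero, since otherwise a $2\times2$ principal minor would vanish. For $\{i,j,k\}=\{1,2,3\}$, adding rows $j$ and $k$ of $Rc=0$ gives
\[
c_i(\rho_{ij}+\rho_{ik})+(c_j+c_k)(1+\rho_{jk})=0 .
\]
So \eqref{eq:sums} says that $c_i(c_j+c_k)\le0$ for all $i$. If the $c_i$ all have the same sign, then this fails and $c$ is not balanced. Otherwise, up to order and sign, $c=(a,b,-d)$ with $a,b,d>0$, and \eqref{eq:sums} says that $\max(a,b)\le d$. The inequality $d\le a+b$ is automatic, because $R$ is the Gram matrix of unit vectors satisfying $av_1+bv_2=dv_3$. Hence \eqref{eq:sums} holds exactly when $c$ is balanced.

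If $X_1,X_2,X_3$ have equal variances and $\sum_ic_iX_i$ is constant, then
\[
\operatorname{corr}(X_i,X_j)=\frac{c_k^2-c_i^2-c_j^2}{2c_ic_j}=\rho_{ij}.
\]
So $R$ is attainable for $F$ exactly when $\sum_ic_iX_i$ can be made constant. Theorem~\ref{thm:main} now gives both (a) and (b) for such $R$.

If $\rho_{12}=-1$, then $\rho_{13}=-\rho_{23}$ and \eqref{eq:sums} fails. Also $R$ is not attainable for the exponential distribution, because $(1,1,0)$ is not balanced. If $\rho_{12}=1$ and \eqref{eq:sums} holds, then $\rho_{13}=\rho_{23}=\rho\ge0$. In that case take $X_1=X_2$, and let $X_3$ equal $X_1$ with probability $\rho$ and an independent copy otherwise. This settles all singular $R$.

Finally let $R\ne I$ be nonsingular and satisfy \eqref{eq:sums}. For some $t>1$ the matrix $I+t(R-I)$ is a singular correlation matrix, and it still satisfies \eqref{eq:sums}. Then $R$ is a convex combination of this matrix and $I$, which is attained by independent variables.
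\end{proof}

The lower bound of zero on the entries cannot be relaxed. For $0<\varepsilon<1$, the matrix with $\rho_{12}=-\varepsilon$, $\rho_{13}=0$ and $\rho_{23}=\sqrt{1-\varepsilon^2}$ is singular, and by (b) it is not attainable for the exponential distribution.

The last result describes what remains in higher dimensions. A \emph{truncated exponential} distribution is one with density proportional to $e^{\beta x}$ on a bounded interval, where $\beta\in\R$. Up to affine maps these form a one-parameter family.

\begin{theorem}\label{thm:higher}
\leavevmode
\begin{enumerate}
\item[(a)] In any dimension, a correlation matrix is attainable for every log-concave distribution if and only if it is attainable for every truncated exponential distribution.
\item[(b)] For each $n\ge5$ there is an $n\times n$ correlation matrix with nonnegative entries that is not attainable for any $F$ with a finite, nonzero third central moment.
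\end{enumerate}
\end{theorem}

Section~\ref{sec:main} proves Theorem~\ref{thm:main}, first for truncated exponential distributions and then in general. Section~\ref{sec:higher} proves Theorem~\ref{thm:higher}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Clearly (i) implies (ii). Suppose that (ii) holds and that $c_i\ne0$. After replacing $c$ by $-c$ if necessary, $c_i>0$. The variables are nonnegative, so for some constant $K$,
\[
0\le c_iX_i\le K+\sum_{j:\ c_j<0}|c_j|X_j .
\]
Take $L^p$ norms, divide by $\|X_1\|_p$, and let $p\to\infty$. Since $\|X_1\|_p\to\infty$, we obtain $c_i\le\sum_{c_j<0}|c_j|$. So (ii) implies (iii).

Now let $c\ne0$ be balanced. Zero coefficients can be ignored. Multiply $c$ by a nonzero constant so that its negative entries sum to $-1$ and its positive entries $a_1,\ldots,a_k$ sum to at least $1$. We will set all the variables with negative coefficients equal to a single variable $X_0$. Balance gives
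\begin{equation}\label{eq:a}
0<a_i\le1\quad(1\le i\le k),\qquad S:=a_1+\cdots+a_k-1\ge0 .
\end{equation}
Fix these numbers. Call a distribution $F$ with mean zero \emph{solvable} if there are $X_0,\ldots,X_k\sim F$ with
\[
a_1X_1+\cdots+a_kX_k=X_0 .
\]
We must show that every log-concave distribution with mean zero is solvable. If $S=0$ we can take all the $X_i$ equal, so assume $S>0$.

Solvability is preserved by mixing two distributions, and by multiplying all the variables by one real number. It is also preserved by weak limits with mean zero, since the couplings form a tight family.

\subsection{The truncated exponential case}

The distribution of $X_0$ will be written as a mixture of uniform distributions. Each of these is treated by the following consequence of Theorem~\ref{thm:ww}.

\begin{lemma}\label{lem:block}
Let $0\le s<T$. Suppose that $\mu_1,\ldots,\mu_k$ have nonincreasing densities on $[0,T]$ and that their means sum to $(s+T)/2$. Then there are $Y_i\sim\mu_i$ such that $Y_1+\cdots+Y_k$ is uniform on $[s,T]$.
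\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:ww} to the $\mu_i$ together with the uniform distribution on $[-T,-s]$. The means sum to $0$, the left endpoints sum to $-T$, and every support has length at most $T$. So the first inequality holds. A nonincreasing density has $r_i-m_i\ge m_i-l_i$, so the second inequality follows from the first. The constant sum must equal its mean, which is $0$.
\end{proof}

Fix $L>0$. Let $F_L$ have density $e^{-x}/(1-e^{-L})$ on $[0,L]$, and let $m$ be its mean, so that $0<m<1$. Define a probability measure on $(0,L]$ by
\[
\nu(dy)=\frac{ye^{-y}\,\mathbf 1_{(0,L)}(y)\,dy+Le^{-L}\,\delta_L(dy)}{1-e^{-L}} .
\]
If $\Gamma\sim\nu$ and $U$ is an independent uniform variable on $[0,1]$, then $U\Gamma\sim F_L$. This is Khintchine's representation, and it follows from $\int_x^Le^{-y}\,dy+e^{-L}=e^{-x}$. In particular $\E\Gamma=2m$.

To use Lemma~\ref{lem:block} we must control the supports and the means of the pieces at the same time. That is the purpose of the next lemma.

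\begin{lemma}\label{lem:regression}
Let $t>0$ and $0<\sigma<2m$, with $\sigma\le t$ and $\sigma\le2(1-e^{-t})$. Then there is a pair $(\Gamma,G)$, with both components distributed as $\nu$, such that almost surely
\[
G\le\Gamma+t\qquad\text{and}\qquad \E[G\mid\Gamma]=\sigma+\Bigl(1-\frac{\sigma}{2m}\Bigr)\Gamma .
\]
\end{lemma}

The proof uses the left-curtain martingale coupling of Beiglb\"ock and Juillet. For finite measures on $\R$ with compact support, write $\mu\le_c\eta$ if $\int\varphi\,d\mu\le\int\varphi\,d\eta$ for all convex $\varphi$. Write $\mu\le_e\eta$ if this holds for all nonnegative convex $\varphi$. We need two facts from~\cite[Section~4]{bj2016}.
\begin{enumerate}
\item[(BJ1)] If $\mu\le_e\eta$, then there are measures $\theta\le\eta$ with $\mu\le_c\theta$. One of them is least in the order $\le_c$. It is called the \emph{shadow} of $\mu$ in $\eta$.
\item[(BJ2)] If $\mu\le_c\eta$ are probability measures, then there are $V\sim\mu$ and $G\sim\eta$ with $\E[G\mid V]=V$ such that, for every $z$, the measure $\prob(V\le z,\ G\in\cdot\,)$ is the shadow in $\eta$ of the restriction of $\mu$ to $(-\infty,z]$.
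\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:regression}]
Put $r(y)=\sigma+(1-\sigma/(2m))y$, a strictly increasing function. Let $\Gamma\sim\nu$ and let $\mu$ be the distribution of $r(\Gamma)$. Since $r(\Gamma)$ is a convex combination of $\Gamma$ and $\E\Gamma$, Jensen's inequality gives $\mu\le_c\nu$. Take $(V,G)$ from (BJ2), and realize $\Gamma$ as $r^{-1}(V)$. Then $\E[G\mid\Gamma]=r(\Gamma)$, and only the bound $G\le\Gamma+t$ remains.

For $x\ge0$, let $\mu_x=\prob(\Gamma\le x,\ V\in\cdot\,)$ and let $\nu_x$ be the restriction of $\nu$ to $[0,x+t]$. It is enough to prove
\begin{equation}\label{eq:extended}
\mu_x\le_e\nu_x\qquad\text{for all }x\ge0 .
\end{equation}
Indeed, (BJ1) then provides $\theta\le\nu_x$ with $\mu_x\le_c\theta$. The shadow of $\mu_x$ in $\nu$ is at most $\theta$ in the order $\le_c$. Testing with $(y-x-t)_+$ shows that this shadow has no mass above $x+t$. By (BJ2), $\prob(\Gamma\le x,\ G>x+t)=0$. Letting $x$ run through the rationals gives $G\le\Gamma+t$.

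If $x+t\ge L$, then $\nu_x=\nu$, and \eqref{eq:extended} follows from $\mu_x\le\mu\le_c\nu$. So assume $x+t<L$. Since $0\le r(y)\le y+t$, both $\mu_x$ and $\nu_x$ are carried by $[0,x+t]$. On this interval, a nonnegative convex function is a uniform limit of nonnegative combinations of the functions $1$, $(z-y)_+$ and $(y-z)_+$ with $z\in[0,x+t]$. For the second kind,
\[
\int(z-y)_+\,d\mu_x\le\int(z-y)_+\,d\mu\le\int(z-y)_+\,d\nu=\int(z-y)_+\,d\nu_x .
\]
We will treat $(y-z)_+$ for every real $z$. Dividing by $|z|$ and letting $z\to-\infty$ then also covers the constant function.

Let $\bar r(y)=\sigma+(1-\sigma/2)y$. Since $m<1$, we have $r\le\bar r$ on $[0,\infty)$. Neither $\mu_x$ nor $\nu_x$ involves the atom at $L$. So it suffices to show that
\[
\Delta(x):=\int_0^{x+t}(y-z)_+\,ye^{-y}\,dy-\int_0^{x}(\bar r(y)-z)_+\,ye^{-y}\,dy
\]
is nonnegative for all $x\ge0$. This statement no longer depends on $L$.

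Clearly $\Delta(0)\ge0$. The density $ye^{-y}$ on $(0,\infty)$ has mean $2$, and $\bar r(y)$ is a convex combination of $y$ and $2$. So Jensen's inequality gives $\Delta(\infty)\ge0$. Next,
\[
e^x\Delta'(x)=e^{-t}(x+t)(x+t-z)_+-x\,(\bar r(x)-z)_+ .
\]
Let $x_0=\inf\{x\ge0:\bar r(x)>z\}$, which is finite. On $[0,x_0]$ the subtracted term vanishes, so $\Delta'\ge0$ there. For $x\ge x_0$ we have $x+t\ge\bar r(x)\ge z$, and so $e^x\Delta'(x)$ equals the polynomial
\[
P(x)=e^{-t}(x+t)(x+t-z)-x\,(\bar r(x)-z).
\]
The coefficient of $x^2$ in $P$ is $e^{-t}-1+\sigma/2\le0$. Thus $P$ is concave, and $P(x_0)\ge0$. Hence $\Delta'$ changes sign at most once on $[0,\infty)$, and only from positive to negative. It follows that $\Delta(x)\ge\min(\Delta(0),\Delta(\infty))\ge0$.
\end{proof}

\begin{lemma}\label{lem:truncated}
Every truncated exponential distribution with mean zero is solvable.
\end{lemma}

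\begin{proof}
We first treat the centered version of $F_L$. Put
\[
s=Sm,\qquad w_i=\min\Bigl(1,\frac{2a_i}{a_i+S}\Bigr),\qquad w=w_1+\cdots+w_k .
\]
We claim that $w\ge2$. Note that $w_i=1$ exactly when $a_i\ge S$.
\begin{itemize}
\item If at least two indices have $a_i\ge S$, the claim is clear.
\item If none does, then $w_i\ge2a_i/(1+S)$ by \eqref{eq:a}, and these bounds sum to $2$.
\item If exactly one does, say $i=1$, then $w_i\ge a_i/S$ for $i>1$. Since $\sum_{i>1}a_i=1+S-a_1\ge S$, again $w\ge2$.
\end{itemize}

Now define
\[
t_i=\frac{s}{a_i},\qquad \sigma_i=\frac{2sw_i}{wa_i},\qquad\text{so that}\qquad\sum_ia_i\sigma_i=2s .
\]
Since $w\ge2$, we have $\sigma_i\le t_i$ and $\sigma_i\le2s/(a_i+S)<2m$. Using $s\le S$ and $e^{t}\ge1+t$, we also have
\[
\sigma_i\le\frac{2s}{a_i+s}=\frac{2t_i}{1+t_i}\le2(1-e^{-t_i}).
\]
So Lemma~\ref{lem:regression} applies to each pair $(t_i,\sigma_i)$ and gives a pair $(\Gamma,G_i)$.

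Let $\mu_i^\gamma$ be the conditional distribution of $a_iUG_i$ given $\Gamma=\gamma$, where $U$ is an independent uniform variable on $[0,1]$. Since
\[
0<a_iG_i\le a_i\Gamma+s\le\Gamma+s,
\]
the distribution $\mu_i^\gamma$ has a nonincreasing density on $[0,s+\gamma]$ for $\nu$-almost every $\gamma$. The means of $\mu_1^\gamma,\ldots,\mu_k^\gamma$ sum to
\[
\frac12\sum_ia_i\Bigl[\sigma_i+\Bigl(1-\frac{\sigma_i}{2m}\Bigr)\gamma\Bigr]
=\frac12\Bigl[2s+\Bigl(1+S-\frac sm\Bigr)\gamma\Bigr]=s+\frac\gamma2 .
\]
By Lemma~\ref{lem:block}, these distributions can be coupled so that their sum is uniform on $[s,s+\gamma]$.

Consider the set of all tuples of distributions of $(Y_1,\ldots,Y_k,\sum_iY_i)$, where $Y_i\ge0$ and $\sum_iY_i\le s+L$. This set is convex and weakly compact, so it contains the average over $\gamma\sim\nu$ of the tuples just found. The average of $\mu_i^\gamma$ is the distribution of $a_iU\Gamma$. The average of the uniform distribution on $[s,s+\gamma]$ is the distribution of $s+U\Gamma$. Thus there are $Z_0,\ldots,Z_k\sim F_L$ with
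\[
a_1Z_1+\cdots+a_kZ_k=s+Z_0 .
\]
Since $s=Sm$, the variables $X_i=Z_i-m$ satisfy $\sum_{i\ge1}a_iX_i=X_0$.

Every centered truncated exponential distribution with $\beta\neq0$ is a positive or negative multiple of a centered $F_L$. The uniform case $\beta=0$ follows as a weak limit.
\end{proof}

\subsection{The general case: log-concave distributions}

The passage to all log-concave distributions is the localization method of Lov\'asz and Simonovits~\cite{ls1993}, in the extreme point form due to Fradelizi and Gu\'edon~\cite{fg2004}. We include their argument in the one-dimensional case that we need.

\begin{lemma}\label{lem:localization}
Let $\mathcal C$ be a convex set of distributions with mean zero and finite variance. Suppose that $\mathcal C$ is closed under weak convergence accompanied by convergence of variances, and that it contains $\delta_0$ and all truncated exponential distributions with mean zero. Then $\mathcal C$ contains all log-concave distributions with mean zero.
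\end{lemma}

\begin{proof}
A log-concave distribution has finite variance. Conditioning it on $[-K,K]$ and recentering gives log-concave distributions that converge to it, with their variances, as $K\to\infty$. So it suffices to treat bounded supports.

Let $\mathcal L$ consist of $\delta_0$ and the log-concave distributions on $[-K,K]$ with mean zero. This set is weakly compact. By the Krein--Milman theorem and Milman's converse, its closed convex hull is generated by extreme points, and these lie in $\mathcal L$. It remains to show that an extreme point with a density $f$ is truncated exponential.

The mean $0$ is interior to the support, so $f$ is positive and continuous near $0$. For real $\lambda$, put
\[
e_\lambda(x)=\tfrac12f(0)e^{\lambda x},\qquad f_\lambda=\min(f,e_\lambda).
\]
The integral $\int xf_\lambda(x)\,dx$ is continuous in $\lambda$. It tends to $\int_0^\infty xf>0$ as $\lambda\to\infty$, and to $\int_{-\infty}^0xf<0$ as $\lambda\to-\infty$. Choose $\lambda$ so that it vanishes.

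The function $f_\lambda$ is log-concave. So is
\[
f-f_\lambda=e_\lambda\,(e^{u}-1)_+,\qquad u=\log(f/e_\lambda),
\]
because $u$ is concave and $v\mapsto\log(e^v-1)$ is increasing and concave for $v>0$. Both functions have positive mass and mean zero, so after normalization both belong to $\mathcal L$. Extremality forces $f_\lambda=\alpha f$ almost everywhere, for some $\alpha\in(0,1)$. Hence $f=e_\lambda/\alpha$ almost everywhere on its support.
\end{proof}

Apply Lemma~\ref{lem:localization} to the set of solvable distributions with finite variance. By Lemma~\ref{lem:truncated}, every log-concave distribution with mean zero is solvable. So (iii) implies (i), and the proof of Theorem~\ref{thm:main} is complete.

\section{Proof of Theorem~\ref{thm:higher}}\label{sec:higher}

For part (a), truncated exponential distributions are log-concave, so only one direction needs proof. Suppose that $R$ is attainable for all of them. Let $\mathcal C$ be the set of distributions $F$ with mean zero and finite variance for which some vector $X$ with all marginals $F$ satisfies
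\[
\E[XX^{\mathsf T}]=\operatorname{Var}(F)\,R .
\]
Both sides are linear under mixing, so $\mathcal C$ is convex, and it contains $\delta_0$. If the marginals converge weakly together with their variances, then the vectors are tight and the products $X_iX_j$ are uniformly integrable. So $\mathcal C$ is closed in the required sense, and Lemma~\ref{lem:localization} applies.

For part (b) we use a moment obstruction, in the spirit of the fourth moment argument of~\cite{www2019}. Choose $0<\phi<\psi\le\pi/4$. Index five variables by $\theta\in\{0,\pm\phi,\pm\psi\}$, and let $R$ have entries $\cos(\theta-\theta')$. This is a correlation matrix of rank two with nonnegative entries.

Suppose that it is attained by standardized variables $X_\theta$ with $\E X_\theta^3=\kappa\ne0$. Put $U=X_0$ and $V=(X_\phi-X_{-\phi})/(2\sin\phi)$. The correlations show that $X_\theta-U\cos\theta-V\sin\theta$ has variance zero for all five values of $\theta$. Therefore
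\[
2\kappa=\E X_\theta^3+\E X_{-\theta}^3=2\kappa\cos^3\theta+6\cos\theta\sin^2\theta\;\E[UV^2].
\]
For both $\theta=\phi$ and $\theta=\psi$, this gives
\[
3\,\E[UV^2]=\kappa\Bigl(1+\frac1{\cos\theta+\cos^2\theta}\Bigr).
\]
The right side takes different values at $\phi$ and $\psi$, which is a contradiction. For $n>5$, use the block diagonal matrix with blocks $R$ and $I_{n-5}$. \qed

\section{Conclusions}

For a common log-concave marginal, a three-dimensional correlation matrix with nonnegative entries can always be attained, however skewed the marginal is. The reason is that, in every dimension, the linear combinations that can be made constant for all log-concave marginals are exactly the balanced ones.

Some assumption on the shape of $F$ is needed. Theorem~\ref{thm:three}(a) fails for the symmetric Bernoulli distribution, by \eqref{eq:triangle}. A decreasing density is not enough for Theorem~\ref{thm:main}. To see this, suppose that $\prob(X_i>t)=(1+t)^{-\gamma}$ with $\gamma>0$, and that $X_1+X_2=X_3+K$. Then
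\[
\prob(X_3+K>t)\ge2\,\prob(X_1>t)-\prob(X_3+K>2t).
\]
Letting $t\to\infty$ gives $1\ge2-2^{-\gamma}$, which is false.

Two questions are not settled here. The first is whether every nonnegative $4\times4$ correlation matrix is attainable for every log-concave marginal. By Theorem~\ref{thm:higher}, four is the only dimension left, and it suffices to consider truncated exponential marginals. The second is to decide, even for the exponential distribution, exactly which nonsingular $3\times3$ matrices violating \eqref{eq:sums} are attainable.

\end{document}
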